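# On large bandwidth matrices in kernel density estimation: the curse of dimensionality and the effect of variance correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Large bandwidths can remove irrelevant directions in kernel regression. This paper determines when they can do so in density estimation, with the error measured by expected total variation.

For the ordinary estimator with a nonrandom kernel and bandwidth matrix, they never can. For every density on $\mathbb R^d$ and every $n$, the error is at least $cn^{-2/(d+4)}$ if the kernel is nonnegative, and at least $c\min\{1,(1.19^d/n)^{1/2}\}$ for any integrable kernel. The constant $c>0$ is absolute.

For the variance-corrected Gaussian kernel estimator, $d$ is replaced by the dimension $r$ that remains after an independent normal component is split off. With known mean and covariance and a nonrandom bandwidth, we prove a finite-sample lower bound that holds for every density and does not involve $d$. For a fixed density with finite fourth moments and $r\ge1$, no data-dependent bandwidth matrix gives a rate faster than $n^{-2/(r+4)}$. A data-driven choice attains this rate under smoothness and moment conditions.

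Exact limits are also obtained. If $d\to\infty$ and $n^{2/d}$ tends to a noninteger $\rho>1$, the smallest error of the ordinary Gaussian kernel estimator, over all densities and nonrandom bandwidth matrices, tends to $1/\lceil\rho\rceil$.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent with density $f$ on $\mathbb R^d$. The kernel density estimator with kernel $K$ and bandwidth matrix $H$ is $(n|\det H|)^{-1}\sum_iK(H^{-1}(x-X_i))$. Smoothing inflates the covariance. The variance-corrected estimator removes the inflation by shrinking the estimate linearly towards its mean (Jones 1991; West 1993). Jones (1993) observed in one dimension that, with a Gaussian kernel and a diverging bandwidth, the corrected estimator becomes the fitted normal density.

In conditional density and regression estimation, diverging bandwidths remove irrelevant variables (Hall, Racine and Li 2004; Hall, Li and Racine 2007). Conn and Li (2019) and Moriyama (2026) treat full bandwidth matrices in multi-index models and obtain rates governed by the number of indices. Moriyama starts from Jones's work, but finds large bandwidths of little use for the uncorrected density estimator itself. This leaves a basic question: for which densities can some bandwidth matrix remove the curse of dimensionality?

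Minimax bounds concern the worst density in a class and do not answer this question. Bounds valid for every density are fewer. For $d=1$, Devroye and Penrod (1984) proved an asymptotic bound of order $n^{-2/5}$ for nonnegative kernels. Holmström and Klemelä (1992) gave asymptotic bounds in fixed dimension. Devroye (1989) proved that the expected $L_1$ error is at least $(528n)^{-1/2}$ for all univariate densities, integrable kernels and bandwidths. Goldfeld et al. (2020) and Biroli and Mézard (2024) study the fluctuations of smoothed empirical measures in high dimension.

Densities with an independent normal component appear in non-Gaussian component analysis (Blanchard et al. 2006). In fixed dimension, Samarov and Tsybakov (2007) attain reduced-dimension $L_2$ rates for them by aggregating estimators built for that model. Chakraborty and Dunson (2026) smooth estimated factor scores. Thus the possibility of a reduced rate under low-dimensional structure is known. The main contribution here is the converse: for the corrected estimator, an approximately normal component is necessary, and without correction no structure suffices. We are not aware of earlier versions of Theorems 1, 2 and 5, or of the exact rate in Corollary 2.

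The lower bounds share one argument. If the bias is at most $\varepsilon$, the smoothing operator can be applied about $1/\varepsilon$ times without changing $f$ much. So $f$ is close to a density much more spread out than one kernel, and many kernels are needed to cover it. Our use of Khintchine's inequality follows the $L_1$ theory of Devroye and Györfi (1985). Truncation by a likelihood ratio is a standard device in channel resolvability (Han and Verdú 1993).

Section 2 treats the ordinary estimator. Section 3 treats the corrected estimator with known mean and covariance, and Section 4 allows estimated moments and data-dependent bandwidths. Section 5 gives exact limits in diverging dimension. Section 6 concludes.

Throughout, $\mathrm{TV}(f,g)=\frac12\int|f-g|$, and $\phi_\Omega$ is the $N(0,\Omega)$ density. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. The letters $c,C$ denote positive **absolute** constants, which may change from line to line.

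## 2 Case of no correction

### 2.1 Lower bounds for an average of kernels

Let $k(y|x)$ be a nonrandom real function with $\sup_x\int|k(y|x)|dy<\infty$. Set
$$f_n(y)=\frac1n\sum_{i=1}^nk(y|X_i),\qquad Pf(y)=\int k(y|x)f(x)dx,\qquad \varepsilon=\mathbb E\,\mathrm{TV}(f_n,f).$$
Jensen's inequality and the triangle inequality give
$$\mathrm{TV}(Pf,f)\le\varepsilon,\qquad \mathbb E\|f_n-Pf\|_1\le4\varepsilon.\tag{1}$$

**Lemma 1.** Suppose $t>0$ and a measurable set $E\subset\mathbb R^d\times\mathbb R^d$ satisfy (i) $|k(y|x)|\ge2|Pf(y)|$ for $(x,y)\in E$, and (ii) $\mathbb P\{(X_1,y)\in E\}\le1/t$ for almost every $y$. Then
$$\varepsilon\ge\frac1{23\sqrt{1+n/t}}\iint_E|k(y|x)|f(x)\,dx\,dy.$$

*Proof.* For independent centered variables, symmetrization and Khintchine's inequality give $\mathbb E|\sum Z_i|\ge8^{-1/2}\mathbb E(\sum Z_i^2)^{1/2}$. Fix $y$, and put $W_i=|k(y|X_i)|1_E(X_i,y)$ and $N=\sum_i1_E(X_i,y)$. By (i) and the Cauchy–Schwarz inequality, with $0/0=0$,
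$$\sqrt{32}\,n\,\mathbb E|f_n(y)-Pf(y)|\ge\mathbb E\Big(\sum_iW_i^2\Big)^{1/2}\ge\mathbb E\frac{\sum_iW_i}{\sqrt N}.$$
When $W_i>0$, $N$ is one plus a count that is independent of $X_i$ and has mean at most $n/t$. By Jensen's inequality, the right side is at least $n\,\mathbb EW_1/\sqrt{1+n/t}$. Integrate over $y$ and use (1) and $4\sqrt{32}<23$. ∎

Now let each $k(\cdot|x)$ be a probability density. Let $Y_0,Y_1,\dots$ be the Markov chain with $Y_0\sim f$ and transition density $k$. Write $k_m$ for its $m$-step density, and put
$$R_m=\frac{k(Y_m|Y_{m-1})}{k_m(Y_m|Y_0)}.$$
Since $P$ contracts total variation, (1) gives
$$\mathrm{TV}(P^jf,f)\le j\varepsilon.\tag{2}$$

**Lemma 2.** Suppose $k$ is a transition density, $m\ge1$ and $D>0$. Then:

(a) $m\varepsilon\ge\mathbb P(R_m\ge D)-2\sqrt{n/D}$.

(b) If $\mathbb P(R_m\ge D)\ge1/3$, $D\ge24$, $m\varepsilon\le1/12$ and $\varepsilon\le1/200$, then $n\varepsilon^2\ge cD$.

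*Proof.* Let $u$ be any density and $t>0$. Integrating conditionally on $Y_0$ gives
$$\mathbb P\{k_m(Y_m|Y_0)<(t/D)u(Y_m)\}\le t/D.$$
By (2), the laws of $(Y_0,Y_1)$ and $(Y_{m-1},Y_m)$ are within $(m-1)\varepsilon$ in total variation. Hence
$$\mathbb P\{k(Y_1|Y_0)\ge tu(Y_1)\}\ge\mathbb P(R_m\ge D)-t/D-(m-1)\varepsilon.\tag{3}$$

For (a), observe that
$$\min\{f_n(y),f(y)\}\le\frac1n\sum_ik(y|X_i)1\{k(y|X_i)<tf(y)\}+f(y)\sum_i1\{k(y|X_i)\ge tf(y)\}.$$
By Markov's inequality, the last term has expectation at most $nPf(y)/t$. Integration gives
$$1-\varepsilon\le\mathbb P\{k(Y_1|Y_0)<tf(Y_1)\}+n/t.$$
Apply (3) with $u=f$ and $t=\sqrt{nD}$.

For (b), take $t=D/12\ge2$ and $E=\{(x,y):k(y|x)\ge tPf(y),\ k(y|x)>0\}$. This set satisfies both conditions of Lemma 1, the second by Markov's inequality. By (3) with $u=Pf$, the integral in Lemma 1 is at least $1/6$. So $\varepsilon^2+n\varepsilon^2/t\ge138^{-2}$, and $\varepsilon\le1/200$ gives the claim. ∎

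### 2.2 The ordinary kernel density estimator

We absorb the bandwidth matrix into the kernel and take $k(y|x)=K(y-x)$. The kernel may depend on $n$ and $f$ in any way.

**Theorem 1.** Suppose (i) $f$ is a density on $\mathbb R^d$, and (ii) $K$ is nonrandom and integrable, with $\int K=1$. Then, for all $n,d\ge1$,
$$\varepsilon\ge c\min\{1,(1.19^d/n)^{1/2}\}.\tag{4}$$
If also $K\ge0$, then
$$\varepsilon\ge cn^{-2/(d+4)}.\tag{5}$$

*Proof of (4).* We may assume $\varepsilon\le1/16$. Let $\lambda\in(0,\infty)$ be a median of $f(X_1)$, and put $K_+=K1\{|K|\ge\lambda/4\}$. Since $|f*(K-K_+)|\le\lambda/4$, on $\{f\ge\lambda\}$ we have
$$\tfrac34f\le|f-Pf|+|f*K_+|.$$
Integrating over this set gives $\|K_+\|_1\ge3/8-2\varepsilon\ge1/4$.

Let $\beta=3/4^{2/3}>1.19$. One of the sets
$$\{\lambda/4\le|K|\le\beta^d\lambda\},\qquad\{|K|>\beta^d\lambda\}$$
carries $|K|$-mass at least $1/8$. Let $\kappa$ be $|K|$ restricted to a subset of it with mass exactly $1/8$. Put $\ell=\lambda/4$ in the first case and $\ell=\beta^d\lambda$ in the second, so that $\kappa\ge\ell$ wherever $\kappa>0$. Set $g=f1\{f\le\lambda\}$ and $h=g*\kappa$. Then $\int h\ge1/16$, and we claim
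$$\int h^2\le4\beta^{-d}\ell.\tag{6}$$
In the second case this follows from $h\le\lambda$. In the first, the sharp Young inequality (Beckner 1975) gives
$$\|g*\kappa\|_2^2\le(4/3^{3/2})^d\|g\|_{4/3}^2\|\kappa\|_{4/3}^2\le\beta^{-3d/2}\lambda^{1/2}(\beta^d\lambda)^{1/2}=\beta^{-d}\lambda.$$

Let $t=\beta^d/256$ and suppose $t\ge256$. By (6), the set $\{h>\ell/t\}$ has $h$-mass at most $1/64$. So does $\{|Pf|>128h\}$, because $\|Pf\|_1\le2$. Define
$$E=\{(x,y):g(x)>0,\ \kappa(y-x)>0,\ h(y)\le\ell/t,\ |Pf(y)|\le128h(y)\}.$$
On $E$ we have $|K(y-x)|\ge\ell\ge256h(y)\ge2|Pf(y)|$. For any $y$ that occurs in $E$, $\mathbb P\{(X_1,y)\in E\}\le h(y)/\ell\le1/t$. The integral in Lemma 1 is at least $1/16-2/64=1/32$, and (4) follows.

If $t<256$, then $1.19^d$ is bounded by an absolute constant. In this case (4) follows from the bound of Devroye (1989) stated in Section 1, applied to the first marginals of $f$ and $K$.

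*Proof of (5).* Let $Z_1,Z_2,\dots$ be independent with density $K$, and now let $\lambda$ be a median of $K(Z_1)$. Let $K_0$ be the normalized restriction of $K$ to $\{K\le\lambda\}$. Then $K_0\le2\lambda$, and $K=(K_0+K_1)/2$ for a density $K_1$.

For densities on $\mathbb R^d$, Bobkov and Chistyakov (2015) give
$$\|p_1*\dots*p_j\|_\infty^{-2/d}\ge e^{-1}\sum_{i\le j}\|p_i\|_\infty^{-2/d}.$$
Expand $K^{*m}$ binomially. The terms with at least $m/4$ factors $K_0$ sum to at most $\theta\lambda$, where $\theta=2(4e/m)^{d/2}$. The others have total mass at most $e^{-m/8}$. Therefore $\{K^{*m}>2\theta\lambda\}$ has $K^{*m}$-mass at most $2e^{-m/8}$. Since $R_m=K(Z_m)/K^{*m}(Z_1+\dots+Z_m)$,
$$\mathbb P\{R_m\ge1/(2\theta)\}\ge\tfrac12-2e^{-m/8}.$$

By (4), $\varepsilon>0$. We may assume $\varepsilon$ is below a small absolute constant, since (5) holds otherwise. Lemma 2(b) then applies with $m=\lfloor1/(12\varepsilon)\rfloor$ and $D=1/(2\theta)$. It gives $n\varepsilon^2\ge c(c/\varepsilon)^{d/2}$, which rearranges to (5). ∎

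Theorem 1 shows that an error below a fixed absolute constant requires exponentially many observations, whatever the density and whatever the order of the kernel.

**Remark 1.** The form of (4) is optimal apart from the constants $c$ and $1.19$. Take a univariate Schwartz density $f_1$ with compactly supported Fourier transform, and a real Schwartz kernel $K_1$ whose transform equals one on that support. For their $d$-fold products the estimator is unbiased, and $\varepsilon\le n^{-1/2}\big(\int\sqrt{f_1*K_1^2}\,\big)^d$.

## 3 Case of variance correction with known mean and covariance

### 3.1 The estimator and the non-Gaussian dimension

Suppose $f$ has a finite covariance matrix. Total variation is affine invariant, so we standardize $f$ to have mean $0$ and covariance $I$.

Take the Gaussian kernel estimator with bandwidth matrix $H$, and rescale it by a matrix $A$ that restores the covariance, so that $A(I+HH^\top)A^\top=I$. The result is
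$$f_{n,A}(y)=\frac1n\sum_{i=1}^n\phi_{I-AA^\top}(y-AX_i).$$
We allow every $A$ with $\|A\|<1$, symmetric or not. Singular $A$ corresponds to infinite bandwidth in some directions, and $A=0$ gives the normal density. Write $\varepsilon_n(f,A)=\mathbb E\,\mathrm{TV}(f_{n,A},f)$.

Let $\mathcal M_r$ consist of the products $g\otimes\phi$, where $g$ is any density on a subspace $V$ of dimension at most $r$ and $\phi$ is the standard normal density on $V^\perp$. Define
$$r(f)=\min\{r:f\in\mathcal M_r\},\qquad\Delta_s(f)=\inf_{h\in\mathcal M_{s-1}}\mathrm{TV}(f,h)\quad(1\le s\le d).$$
We call $r(f)$ the non-Gaussian dimension.

If $1\le s\le r(f)$, then $\Delta_s(f)>0$. Indeed, with $f_V$ the marginal on $V$, we have $\mathrm{TV}(f,f_V\otimes\phi)\le2\,\mathrm{TV}(f,g\otimes\phi)$. If the infimum were zero, compactness of the Grassmannian and continuity of characteristic functions would give $f=f_V\otimes\phi$ for some $V$ with $\dim V<s$.

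### 3.2 Lower bound for every density

**Lemma 3.** Suppose $k(y|x)=\phi_\Omega(y-Ax)$, with $A$ arbitrary and $\Omega\succ0$. Put
$$\Omega_m=\sum_{j=0}^{m-1}A^j\Omega(A^j)^\top,\qquad I_m=\tfrac12\log(\det\Omega_m/\det\Omega).$$
Then, for any law of $Y_0$, the variable $\log R_m-I_m$ is symmetric about zero and has variance at most $2I_m$.

*Proof.* We have $\log R_m-I_m=(|\zeta|^2-|\xi|^2)/2$, where
$$\xi=\Omega^{-1/2}(Y_m-AY_{m-1}),\qquad\zeta=\Omega_m^{-1/2}(Y_m-A^mY_0).$$
These vectors are jointly normal and each is standard normal. Their cross-covariance $\Omega_m^{-1/2}\Omega^{1/2}$ has singular values $\gamma_i\in(0,1]$ with $\prod\gamma_i^2=e^{-2I_m}$. After separate rotations, the pairs $(\xi_i,\zeta_i)$ are independent with correlations $\gamma_i$. This gives the symmetry. The variance is $\sum(1-\gamma_i^2)\le-\sum\log\gamma_i^2=2I_m$. ∎

For the corrected estimator, $\Omega_m=I-A^m(A^m)^\top$. We use the following consequence of Horn's inequalities for the singular values $\sigma_i$ (Bhatia 1997, Chapters II–III). If $F\ge0$, $F(0)=0$, and $F(e^u)$ is increasing and convex for $u<0$, then
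$$\sum_iF\big(\sigma_i(A^m)^2\big)\le\sum_iF\big(\sigma_i(A)^{2m}\big).\tag{7}$$

**Lemma 4.** Suppose $\|A\|<1$ and $m\ge2$. Let $x_1\ge\dots\ge x_d$ be the eigenvalues of $A^m(A^m)^\top$, and put $\eta=\sum_{i\ge s}x_i$. Then:

(a) $\Delta_s(f)\le m\,\varepsilon_n(f,A)+\sqrt{2\eta}$.

(b) If $\eta\ge\eta_0$ for some $\eta_0\in(0,1]$, then
$$e^{2I_m}\ge\Big(\frac m{1+4\log(4s/\eta_0)}\Big)^s.$$

*Proof.* (a) We may assume $\eta<1/2$. Let $V$ be spanned by the first $s-1$ eigenvectors. Given $Y_0$, the projections of $Y_m$ on $V$ and $V^\perp$ are independent and normal. Since $\mathbb EY_0Y_0^\top=I$, the expected Kullback–Leibler divergence of the second conditional law from the standard normal law is
$$\tfrac12\sum_{i\ge s}\{x_i+(1-x_i)-1-\log(1-x_i)\}=-\tfrac12\sum_{i\ge s}\log(1-x_i)\le\eta.$$
By Pinsker's inequality, $P^mf$ is within $\sqrt{\eta/2}$ of $(P^mf)_V\otimes\phi\in\mathcal M_{s-1}$. Now use (2).

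(b) Apply (7) with $F(x)=-\log(1-x^{1/m})$. This gives $\det\Omega\le\prod_i(1-x_i^{1/m})$, and hence
$$e^{2I_m}\ge\prod_iw_i,\qquad w_i=\frac{1-x_i}{1-x_i^{1/m}}=\sum_{j=0}^{m-1}x_i^{j/m}\ge1.$$
Write $x_s=e^{-z}$, which is possible because $\eta>0$. For $i\le s$,
$$w_i\ge m\int_0^1e^{-zu}du\ge\frac m{1+z}.$$
This proves (b) when $z\le4\log(4s/\eta_0)$.

Otherwise $x_s\le\eta_0/2$, so $\sum_{i>s}x_i\ge\eta_0/2$. For $i>s$ we have $\log w_i\ge\log(1+\sqrt{x_i})\ge x_ie^{z/2}/2$. Therefore
$$\sum_{i>s}\log w_i\ge\frac{\eta_0}4e^{z/2}\ge se^{z/4}\ge s\log(1+z).$$
Together with the first $s$ factors, this gives $\prod_iw_i\ge m^s$. ∎

**Theorem 2.** Suppose (i) $f$ is a density on $\mathbb R^d$ with mean $0$ and covariance $I$, and (ii) $1\le s\le d$ and $\Delta=\Delta_s(f)>0$. Then, for every $n\ge1$ and every nonrandom $A$ with $\|A\|<1$,
$$\varepsilon_n(f,A)\ge c\,\frac{\Delta}{\log(2s/\Delta)}\,n^{-2/(s+4)}.$$

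*Proof.* Write $\varepsilon=\varepsilon_n(f,A)$ and $b=\Delta/\log(2s/\Delta)$. Letting $m\to\infty$ in Lemma 4(a) shows that $\varepsilon>0$. We may assume $\varepsilon\le c_0b$ for a small absolute constant $c_0$, since the claim holds otherwise.

Take $m=\lfloor\Delta/(12\varepsilon)\rfloor\ge2$. Lemma 4(a) gives $\eta\ge\Delta^2/8$. Lemma 4(b) then gives
$$D:=e^{I_m}\ge(cb/\varepsilon)^{s/2},$$
which is at least $24$ if $c_0$ is small. By Lemma 3, $\mathbb P(R_m\ge D)\ge1/2$. Lemma 2(b) yields $n\varepsilon^2\ge c(cb/\varepsilon)^{s/2}$. Hence $\varepsilon\ge cb^{s/(s+4)}n^{-2/(s+4)}$. Since $b\le1/\log2$, the theorem follows. ∎

Theorem 2 needs no smoothness, and its bound does not involve $d$. It implies that success of the estimator forces structure on the density.

**Corollary 1.** Suppose $\varepsilon_n(f,A)\le\varepsilon$ for some $A$ and some $\varepsilon\in(0,1]$. Then $f$ is within $C\varepsilon\log\{2(1+\log n)/\varepsilon\}$, in total variation, of $\mathcal M_{\lfloor\log n\rfloor}$.

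*Proof.* Take $s=\lfloor\log n\rfloor+1$. There is nothing to prove if $s>d$ or $\Delta_s\le\varepsilon$. Otherwise, since $n^{-2/(s+4)}\ge e^{-2}$, Theorem 2 gives $\Delta_s\le C\varepsilon\log(2s/\Delta_s)\le C\varepsilon\log(2s/\varepsilon)$. ∎

### 3.3 Upper bound with a partially infinite bandwidth

**Theorem 3.** Suppose $g$ is a density on a subspace $V$ of dimension $r\ge1$ such that

(i) $B=\|\operatorname{div}(\nabla g(u)+ug(u))\|_1<\infty$, with derivatives in the sense of distributions, and

(ii) $\int|u|^{2r}g(u)du\le(Lr)^r$ for some $L\ge1$.

Then there is $a\ge0$ with $a^2/(1-a^2)\le n$ such that, for every $f$,
$$\varepsilon_n(f,a\Pi_V)\le2\,\mathrm{TV}(f,g\otimes\phi)+CL(1+B)n^{-2/(r+4)},\tag{8}$$
where $\Pi_V$ is the orthogonal projection on $V$.

*Proof.* Coupling the observations one by one gives $|\varepsilon_n(f,A)-\varepsilon_n(\tilde f,A)|\le2\,\mathrm{TV}(f,\tilde f)$ for any two densities. So take $f=g\otimes\phi$. With $A=a\Pi_V$, the estimator is $g_n\otimes\phi$, where $g_n$ is the corresponding estimator on $V$.

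Let $a=e^{-t}$ with $0<t\le1$. The mean of $g_n$ is the image of $g$ under the Ornstein–Uhlenbeck semigroup at time $t$. This semigroup contracts $L_1$ and has the generator in (i), so $\|\mathbb Eg_n-g\|_1\le tB$.

Put $\omega=1-a^2\ge t/2$. Let $p$ be the density of $aU+\sqrt{\omega/2}\,G$, with $U\sim g$ and $G$ an independent standard normal vector. Since $\phi_{\omega I}^2=(4\pi\omega)^{-r/2}\phi_{\omega I/2}$,
$$\mathbb E\|g_n-\mathbb Eg_n\|_1\le n^{-1/2}(4\pi\omega)^{-r/4}\int\sqrt p.$$
For $w(u)=\{1+|u|^2/(Lr)\}^r$, condition (ii) gives $\int wp\le C^r$. Also
$$\int w^{-1}=(\pi Lr)^{r/2}\,\Gamma(r/2)/\Gamma(r)\le(CL)^{r/2}.$$
By the Cauchy–Schwarz inequality, for an absolute $C_1\ge1$,
$$\mathbb E\|g_n-\mathbb Eg_n\|_1\le n^{-1/2}(C_1L/t)^{r/4}.\tag{9}$$

Choose $t=C_1Ln^{-2/(r+4)}$. If $t\le1$, this proves (8), and $a^2/(1-a^2)\le1/(2t)\le n$. If $t>1$, the right side of (8) exceeds one when $C\ge C_1$, and $a=0$ suffices. ∎

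**Remark 2.** The same calculation shows that (5) is optimal up to an absolute constant, simultaneously in $n$ and $d$. For $f=\int_1^2\phi_{vI}\,dv$ and $K=\phi_{tI}$ with $t\le1$, the bias in total variation is at most $t$. The bound (9) holds with $r=d$ and an absolute $L$.

## 4 Case of estimated moments and data-dependent bandwidth

Let $n>d$, and let $\bar X$ and $S$ be the sample mean and covariance, with divisor $n$. We parametrize the bandwidth by $\Lambda=(HH^\top)^{-1}$ and allow every $\Lambda\succeq0$. With $\tau(\lambda)=\sqrt{\lambda/(1+\lambda)}$, define
$$T=S^{1/2}\tau(S^{1/2}\Lambda S^{1/2})S^{-1/2},\qquad\Omega=(\Lambda+S^{-1})^{-1},$$
$$\hat f_\Lambda(y)=\frac1n\sum_{i=1}^n\phi_\Omega\big(y-\bar X-T(X_i-\bar X)\big).$$
This is the Gaussian kernel estimator rescaled to have mean $\bar X$ and covariance $S$. At $\Lambda=0$ it is the fitted normal density. Since $T=\tau(S\Lambda)$, the family is affine equivariant, so $f$ may remain standardized in the analysis.

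**Lemma 5.** For every sample with $S\succ0$,
$$\sup_{\Lambda\succeq0}\mathrm{TV}(\hat f_\Lambda,f_{n,\tau(\Lambda)})\le C(|\bar X|+\|S-I\|_F).$$

*Proof.* We may assume $|\bar X|+\|S-I\|_F\le1/2$. Pinsker's inequality gives
$$\mathrm{TV}\{N(\mu,\Omega),N(\mu_0,\Omega_0)\}\le C\big(|\Omega^{-1/2}(\mu-\mu_0)|+\|\Omega_0^{1/2}\Omega^{-1}\Omega_0^{1/2}-I\|_F\big).\tag{10}$$
Apply this to the $i$th components, with $A=\tau(\Lambda)$ and $\Omega_0=(I+\Lambda)^{-1}$. The covariance term is at most $\|S^{-1}-I\|_F$. The means differ by $(I-T)\bar X+(T-A)X_i$.

Let $(\alpha_j,u_j)$ and $(\beta_l,v_l)$ be orthonormal eigensystems of $S^{1/2}\Lambda S^{1/2}$ and $\Lambda$. For any vector $z$,
$$|\Omega^{-1/2}z|^2=\sum_j(1+\alpha_j)(u_j^\top S^{-1/2}z)^2.$$
Since $1-\tau(\alpha)\le1/(1+\alpha)$, it follows that $|\Omega^{-1/2}(I-T)\bar X|\le|S^{-1/2}\bar X|$.

The two eigenvalue equations give
$$(\alpha_j-\beta_l)u_j^\top S^{-1/2}v_l=\beta_lu_j^\top(S^{1/2}-S^{-1/2})v_l.$$
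Also $u_j^\top S^{-1/2}(T-A)v_l=\{\tau(\alpha_j)-\tau(\beta_l)\}u_j^\top S^{-1/2}v_l$. Combining these,
$$\sqrt{1+\alpha_j}\;u_j^\top S^{-1/2}(T-A)v_l=\frac{\tau(\beta_l)^2}{\sqrt{1+\alpha_j}\,\{\tau(\alpha_j)+\tau(\beta_l)\}}\;u_j^\top(S^{1/2}-S^{-1/2})v_l,$$
with $0/0=0$. The fraction is at most one, so $\|\Omega^{-1/2}(T-A)\|_F\le\|S^{1/2}-S^{-1/2}\|_F$. Average (10) over $i$ and use $\|n^{-1}\sum_iX_iX_i^\top\|\le2$. ∎

Let $\mathcal L_n=\{\Lambda:0\preceq\Lambda\preceq n^4S^{-1}\}$. This set excludes only standardized bandwidths below $n^{-2}$.

To select from it, take an $n^{-7}$-net in operator norm of $\{0\preceq M\preceq n^4I\}$, of cardinality at most $\exp(Cd^2\log n)$. The candidates are $\Lambda=S^{-1/2}MS^{-1/2}$ with $M$ in the net. Choose $\hat\Lambda$ among them by the minimum distance method, using $n$ further observations. Among $N$ fixed densities, this method has expected total variation error at most three times the best error plus $C\sqrt{\log(2N)/n}$ (Yatracos 1985; Devroye and Lugosi 2001, Chapters 6–7).

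**Theorem 4.** Suppose $n>d$ and the standardized density has finite fourth moments. Put
$$\delta_n=(\mathbb E|X_1|^4/n)^{1/2}+d(\log n/n)^{1/2}.$$
Then
$$\mathbb E\inf_{\Lambda\in\mathcal L_n}\mathrm{TV}(\hat f_\Lambda,f)\ge\inf_{\|A\|<1}\varepsilon_n(f,A)-C\delta_n,$$
$$\mathbb E\,\mathrm{TV}(\hat f_{\hat\Lambda},f)\le3\inf_{0\preceq\Lambda\preceq n^4I/2}\varepsilon_n(f,\tau(\Lambda))+C\delta_n.$$

*Proof.* Let $0\preceq M_1,M_2\preceq2n^4I$ and $\|M_1-M_2\|\le n^{-7}$. For positive semidefinite matrices, $\|Q_1^{1/2}-Q_2^{1/2}\|\le\|Q_1-Q_2\|^{1/2}$. Since $\tau(M)^2=I-(I+M)^{-1}$, we get $\|\tau(M_1)-\tau(M_2)\|\le n^{-7/2}$. By (10), the laws $N(\tau(M_j)z,(I+M_j)^{-1})$, $j=1,2$, are within
$$Cn^{-3/2}(|z|+\sqrt d)\tag{11}$$
in total variation.

The sample-standardized observations have average length at most $\sqrt d$. Hence every $\hat f_\Lambda$ with $\Lambda\in\mathcal L_n$ is within $C/n$ of a candidate.

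Changing one observation changes $\mathrm{TV}(f_{n,A},f)$ by at most $1/n$. Apply the bounded differences inequality on an $n^{-7}$-net of $\{0\preceq\Lambda\preceq2n^4I\}$, and extend off the net by (11). Then apply Lemma 5 and $\mathbb E(|\bar X|+\|S-I\|_F)\le3(\mathbb E|X_1|^4/n)^{1/2}$. This gives
$$\mathbb E\sup_{0\preceq\Lambda\preceq2n^4I}\big|\mathrm{TV}(\hat f_\Lambda,f)-\varepsilon_n(f,\tau(\Lambda))\big|\le C\delta_n.\tag{12}$$

Outside an event of probability at most $C\delta_n$, we have $\|S-I\|\le1/2$, and then
$$\{0\preceq\Lambda\preceq n^4I/2\}\subset\mathcal L_n\subset\{0\preceq\Lambda\preceq2n^4I\}.$$
Both claims follow from (12). For the second, apply the selection bound conditionally on the first sample. ∎

The matrix in Theorem 3 is $\tau(\Lambda)$ for some $\Lambda\preceq nI$. So the selected estimator satisfies three times the bound (8), plus $C\delta_n$, without knowledge of $V$, $r$, $B$ or $L$.

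**Corollary 2.** Suppose $f$ is a fixed density with finite fourth moments and $r=r(f)\ge1$. Then
$$\liminf_{n\to\infty}n^{2/(r+4)}\,\mathbb E\inf_{\Lambda\succeq0}\mathrm{TV}(\hat f_\Lambda,f)>0.$$
If its non-Gaussian factor satisfies (i) and (ii) of Theorem 3, then also
$$\mathbb E\,\mathrm{TV}(\hat f_{\hat\Lambda},f)=O(n^{-2/(r+4)}).$$

*Proof.* Here $\delta_n=o(n^{-2/(r+4)})$, so Theorems 3 and 4 give the upper bound.

For the lower bound, suppose $\Lambda$ has an eigenvalue above $2n^4$, with unit eigenvector $v$. The $v$-marginal of $f_{n,\tau(\Lambda)}$ gives mass at least $2/3$ to a set of Lebesgue measure at most $2/n$. The $v$-marginal of $f$ gives mass $o(1)$ to such sets, uniformly in $v$ and in the set, as is seen by restricting $f$ to a large ball. For large $n$, all these matrices therefore have $\mathrm{TV}(f_{n,\tau(\Lambda)},f)\ge1/2$.

Lemma 5 and (12) now bound the expected infimum below by $\min\{1/2,\inf_A\varepsilon_n(f,A)\}-C\delta_n$. Apply Theorem 2 with $s=r$. ∎

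## 5 Case of diverging dimension

Lemma 2(a) can be asymptotically exact. The extremal densities are averages of successive smoothings of a discrete law.

**Lemma 6.** Suppose (i) $k$ is a Gaussian kernel as in Lemma 3, (ii) $F_0$ is uniform on $N$ points, and (iii) $q\ge2$ is an integer and $D>0$. Let $f_0$ be the density of $\sqrt{1-\delta}\,Y_0+\sqrt\delta\,G$, with $Y_0\sim F_0$ and $G$ an independent standard normal vector. Put
$$f=\frac1q\Big(f_0+\sum_{j=1}^{q-1}P^jF_0\Big).$$
Then, for all sufficiently small $\delta>0$,
$$\mathbb E\,\mathrm{TV}(f_n,f)\le\frac1q+\max_{1\le j<q}\mathbb P(R_j>D)+2\sqrt{qND/n}.$$

*Proof.* Put $h=q^{-1}\sum_{j=1}^{q-1}P^jF_0$ and $t=qND$. First let the sample come from $F=F_0/q+h$. Let $k^\circ(y|x)=k(y|x)1\{k(y|x)\le th(y)\}$, and define $f_n^\circ$ and $P^\circ$ with this kernel. Then
$$\mathbb E\|f_n^\circ-P^\circ F\|_1\le\int\sqrt{th\,PF/n}\le\sqrt{t/n}.$$

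The function $q^{-1}\sum_{j=0}^{q-2}P^\circ P^jF_0$ lies below both $P^\circ F$ and $h$. For the chain started from $F_0$, we have $h(Y_j)\ge k_j(Y_j|Y_0)/(qN)$ for $1\le j<q$. The integral of that function is therefore at least $q^{-1}\sum_{j=1}^{q-1}\mathbb P(R_j\le D)$. Consequently
$$\mathbb E\int\min(f_n,h)\ge1-\frac1q-\max_{1\le j<q}\mathbb P(R_j>D)-\sqrt{t/n}.$$
Under the natural coupling, sampling from $f$ in place of $F$ changes the left side by an amount that vanishes as $\delta\to0$. Finally, $\mathrm{TV}(f_n,f)\le1-\int\min(f_n,h)$. ∎

**Theorem 5.** Suppose $\rho>1$ is not an integer. All bandwidths below are nonrandom.

(a) Let $d\to\infty$ and $n^{2/d}\to\rho$. For the ordinary Gaussian kernel estimator,
$$\inf_f\inf_H\mathbb E\,\mathrm{TV}(f_n,f)\to\frac1{\lceil\rho\rceil}.$$

(b) Let $s\to\infty$ and $\log n=s^{1-1/\rho+o(1)}$. For every sequence of standardized densities, in any dimensions $d\ge s$, with $\Delta_s(f)\to1$,
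$$\liminf\ \inf_{\|A\|<1}\varepsilon_n(f,A)\ge\frac1{\lceil\rho\rceil}.$$
For some such sequence, the limit exists and equals $1/\lceil\rho\rceil$.

*Proof.* Put $q=\lceil\rho\rceil\ge2$.

(a) For every $H$, Lemma 3 applies with $A=I$ and $I_j=(d/2)\log j$. Take $D=\rho_1^{d/2}$ with $\rho<\rho_1<q$. Chebyshev's inequality gives $\mathbb P(R_q\ge D)\to1$ uniformly in $f$ and $H$, while $n/D\to0$. Lemma 2(a) gives the lower bound.

For the upper bound, use Lemma 6 with $H=I$, $N=1$ and $D=\rho_0^{d/2}$, where $q-1<\rho_0<\rho$. Both remainder terms tend to zero.

(b) *Lower bound.* Take any sequence of matrices $A$. Along a subsequence with $I_2\ge2\log n$, Lemmas 2(a) and 3, with $m=2$ and $D=e^{3I_2/4}$, give $\liminf\varepsilon_n\ge1/2\ge1/q$.

It remains to consider $I_2<2\log n$. By (7) with $F(x)=-\log(1-x)$,
$$2I_2\ge\sum_i\log\{1+\sigma_i(A)^2\}\ge\tfrac12\|A\|_F^2.$$
Thus $\|A\|_F^2\le8\log n$. Put $x_i=\sigma_i(A^q)^2$. By (7) with $F(x)=x^{1/q}$, we have $\sum_ix_i^{1/q}\le8\log n$. In particular $x_s^{1/q}\le8(\log n)/s$, and so
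$$\sum_{i\ge s}x_i\le\frac{(8\log n)^q}{s^{q-1}}=s^{1-q/\rho+o(1)}\to0.$$
Lemma 4(a) with $m=q$ gives the claim.

*Attainment.* Let $d=\lceil s\log s\rceil$, and let $F_0$ be uniform on the $2d$ points $\pm\sqrt d\,e_l$, where $e_l$ are the coordinate vectors. Take $A=aI$ with $a^2=d^{-1/\rho_0}$ and $q-1<\rho_0<\rho$. The density $f$ in Lemma 6 is standardized. For every $j$,
$$I_j\le-\tfrac d2\log(1-a^2)=o(\log n).$$
Lemmas 3 and 6 with $D=\sqrt n$ give $\varepsilon_n(f,A)\le1/q+o(1)$.

Finally we bound $\Delta_s(f)$. Let $\dim V<s$ and consider the event
$$\Big\{x:\max_l|\langle\Pi_{V^\perp}e_l,x\rangle|>\log d\Big\}.$$
Its probability is $o(1)$ under any $g\otimes\phi$ built on $V$. The density $f$ is a mixture of laws $N(\pm be_l,\sigma^2I)$ with $l$ uniform, $\sigma\le1$ and $b\ge a^{q-1}\sqrt d$. This last quantity is a positive power of $d$. Since $\sum_l|\Pi_Ve_l|^2<s$, all but at most $2s$ indices have $|\Pi_{V^\perp}e_l|^2\ge1/2$. So the event has $f$-probability at least $1-2s/d-o(1)$, uniformly in $V$. Hence
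$$\Delta_s(f)\ge1-2s/d-o(1),\tag{13}$$
which tends to one. ∎

**Remark 3.** The factor $\log s$ in Theorem 2 cannot be removed. In the last construction take $d=8s$, $a=1/2$, $q=\lfloor(\log_2d)/4\rfloor$, $n=\lceil e^d\rceil$ and $D=e^{d/2}$. Then $a^{q-1}\sqrt d\ge d^{1/4}$, so (13) gives $\Delta_s\ge3/4-o(1)$. Since $I_j\le d/4$, Lemmas 3 and 6 give $\varepsilon_n(f,A)\le C/\log s$. On the other hand, $n^{-2/(s+4)}\ge c$.

## 6 Conclusion

With a nonrandom kernel and bandwidth, the ordinary kernel density estimator suffers the curse of dimensionality at every density. Variance correction lets the Gaussian kernel estimator use infinite bandwidths along an independent normal component. Theorem 2 and Corollary 1 show quantitatively that no other structure gives such a reduction. Under the conditions of Corollary 2, the exact rate is $n^{-2/(r+4)}$, and it is attained without knowing the component or its dimension.

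Three restrictions remain. The results on variance correction concern the Gaussian kernel. For estimated moments and data-dependent bandwidths, the finite-sample bounds carry the remainder $\delta_n$. The selector in Section 4 searches a net of size $\exp(Cd^2\log n)$, so it is not computationally efficient in high dimension.
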